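# A Counting Proof of the 1/3-Approximation for Greedy Sensor Pair Assignment with Nonnegative Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy algorithm of Zhou and Tokekar for assigning disjoint pairs of sensors to targets. For nonnegative value functions, it achieves a 1/3-approximation. We prove this with one application of the pigeonhole principle, adapting the classical analysis of the greedy algorithm for matroids. Unlike the standard proof, ours needs no charging map and does not use the maximality of the greedy solution. It gives a term-by-term comparison with the optimum that holds for values of either sign. With worst-case tie-breaking, this comparison is tight for every sequence of greedy values. We also show that the 1/3 ratio can fail for the log determinant measure, which takes negative values.

## I. Introduction

Assigning pairs of range sensors to targets is a basic problem in multi-target tracking. Zhou and Tokekar [1] analyzed the algorithm that repeatedly picks the most valuable triple of two unused sensors and one unassigned target. Their main result [1, Theorem 4] is that it obtains a third of the optimal value, with no submodularity or monotonicity assumption. Their proof builds a many-to-one map from optimal triples to greedy triples in three cases, and implicitly assumes nonnegative values. Later work relies on the same argument for mobile robots [2] and heterogeneous sensors [3].

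The guarantee is a special case of the classical one for weighted set packing. It follows from the results of Jenkyns [4] and Korte and Hausmann [5] on independence systems, or from Mestre's exchange argument [6]. The shortest proof known to us is the standard charging argument, recalled for example by Hajiaghayi and Mittal [7, after Fact 2.1]. Written in full, it has four steps:

1. The greedy solution is maximal, so every optimal triple meets a greedy triple.
2. Each optimal triple is charged to the first greedy triple that meets it, which is at least as valuable.
3. By disjointness, each greedy triple receives at most three charges.
4. The optimal sum is regrouped according to the charges.

Unlike this argument, ours never determines which triples meet. We sort the optimal values and compare the $j$th with the greedy value of round $\lceil j/3\rceil$, an index that does not depend on the instance. This uses disjointness once and the greedy rule once. Maximality, the charging map and the regrouping over its preimages all disappear. The charging argument can already be sketched in a sentence, so the saving over it is modest, and lies in the number of steps rather than words.

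We do not claim a new technique. Comparing sorted solutions term by term comes from the work of Rado, Gale and Edmonds on matroids [8]–[10]. The count we use also underlies the bounds of [4], [5] for set packing, and is essentially [7, Fact 2.1]. Calinescu et al. [11] analyze greedy submodular maximization by dividing the optimum into groups, one for each round. For matchings in graphs, Anshelevich and Sekar [12] showed that the heavier half of the greedy edges already gives the 1/2-approximation. Our proof yields the analogous fact for triples. It relies on none of these results.

## II. Overview of the Problem and Results

### A. Problem Formulation

Let $\mathcal S=\{s_1,\dots,s_N\}$ be the sensors and $\mathcal T=\{t_1,\dots,t_L\}$ the targets, where $L\ge1$ and $N\ge 2L$. We call both sensors and targets *elements*. A *triple* is a set of two distinct sensors and one target. Each triple $e$ has a value $\omega(e)\in\mathbb R\cup\{-\infty\}$. Evaluating or comparing values counts as one operation.

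**Problem 1 (Non-overlapping Pair Assignment [1, Problem 2]).** An *assignment* is a family of $L$ pairwise disjoint triples. Find an assignment of maximum total value.

We denote this maximum by $\omega(\mathrm{OPT})$.

### B. Contributions

1. We give a counting proof of the 1/3-approximation for every nonnegative $\omega$, through a term-by-term inequality that holds for every $\omega$ (Theorem 2).
2. We show that this inequality is tight under worst-case tie-breaking (Theorem 3), and that the ratio needs a sign assumption (Remark 1).

Section III recalls two value functions from [1] and the bound behind one of them. The main proof, in Section IV-A, does not depend on that section.

## III. Bounding the Observability

Consider a target at $p\in\mathbb R^2$ with unknown control input $u$, where $\|u\|\le u_{\max}$. Suppose it is tracked by $n\ge 2$ range sensors at positions $p_1,\dots,p_n$ different from $p$. Let $O(p)$ be the matrix with rows $(p-p_i)^T$. As in [1, Eq. (5)], the observability matrix $O(p,u)$ is $O(p)$ with the row $u^T$ appended. Its inverse condition number has a lower bound that does not involve $u$.

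**Theorem 1 ([1, Theorem 1]).** *In this setting, the extreme singular values satisfy*

$$
\frac{\sigma_{\min}(O(p,u))}{\sigma_{\max}(O(p,u))}\ \ge\ \frac{\sigma_{\min}(O(p))}{\sqrt{\sigma_{\max}^2(O(p))+u_{\max}^2}}. \tag{1}
$$

The appendix gives a direct proof that avoids the Weyl inequalities used in [1].

For $n=2$, the right side of (1) is a nonnegative value function for Problem 1. Another value function used in [1] is

$$
\log\det\big(O(p)^TO(p)\big)=2\log(2A), \tag{2}
$$

where $A$ is the area of the triangle spanned by the target and its two sensors. The equality holds because $|\det O(p)|=2A$. This value can be negative or $-\infty$.

## IV. Assignment Algorithm

### A. A 1/3-approximation for nonnegative values

A triple is *available* if none of its elements has been removed.

> **Algorithm 1: Greedy Non-overlapping Pair Assignment [1]**
>
> **for** $k=1,\dots,L$ **do**
>
> - Pick an available triple of maximum value, breaking ties arbitrarily. Call its value $g_k$.
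> - Remove its three elements.
>
> **return** the picked triples, with total value $\omega(\mathrm{GREEDY})=g_1+\dots+g_L$.

Since $N\ge 2L$, at least one target and two sensors remain at the start of every round.

**Theorem 2.** *For any $\omega$, let $o_1\ge\dots\ge o_L$ be the values of the triples in an optimal assignment. Then*

$$
o_j\le g_{\lceil j/3\rceil},\qquad j=1,\dots,L. \tag{3}
$$

*If $\omega$ is nonnegative, then $\omega(\mathrm{GREEDY})\ge\frac13\,\omega(\mathrm{OPT})$. Algorithm 1 takes $O(N^2L^2)$ operations.*

*Proof.* Before round $\lceil j/3\rceil$, only $3(\lceil j/3\rceil-1)<j$ elements have been removed. The $j$ best optimal triples are disjoint, so one of them is still available. Its value is at least $o_j$, so the greedy rule gives (3). For nonnegative $\omega$, summing gives

$$
\omega(\mathrm{OPT})\ \le\ \underbrace{g_1+g_1+g_1+g_2+g_2+g_2+\cdots}_{L\text{ terms}}\ \le\ 3\,\omega(\mathrm{GREEDY}). \tag{4}
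$$

For the running time, each of the $L$ rounds examines at most $\binom N2L$ triples. ∎

Only the first $\lceil L/3\rceil$ greedy values occur in the middle of (4). For nonnegative $\omega$, these rounds alone therefore collect a third of the optimum.

The proof also covers the extension in [1] to teams of exactly $n$ sensors, where $N\ge nL$. Each round then removes $n+1$ elements, so $o_j\le g_{\lceil j/(n+1)\rceil}$. For nonnegative $\omega$, summing gives the ratio $1/(n+1)$.

### B. Tightness and negative values

The family of available triples only shrinks, so $g_1\ge\dots\ge g_L$ in every run. We next show that (3) cannot be improved for any such sequence.

**Theorem 3.** *Let $N\ge2L$, and let $g_1\ge\dots\ge g_L$ lie in $\mathbb R\cup\{-\infty\}$. There are a value function and a choice of tie-breaking for which Algorithm 1 obtains these values and (3) is an equality for every $j$.*

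The proof is in the appendix. Taking $L=3$ and $(g_1,g_2,g_3)=(1,0,0)$ shows that the ratio 1/3 is attained.

**Remark 1.** The ratio is stated in [1] for arbitrary value functions, but the last two inequalities in [1, Eq. (10)] use nonnegativity. The assumption cannot be dropped, even for the measure (2). Place the sensors and targets at

$$
t_1=(0,0),\quad s_1=(8,0),\quad s_2=(0,8),
$$

$$
t_2=(2,2),\quad s_3=(1,1),\quad s_4=\left(3,\,3+\tfrac1{64}\right).
$$

The last three points lie in the interior of the triangle spanned by the first three. Hence Algorithm 1 must first pick $\{s_1,s_2,t_1\}$, for which $2A=64$. This leaves $\{s_3,s_4,t_2\}$, for which $2A=1/64$. Thus $\omega(\mathrm{GREEDY})=0$.

On the other hand, the disjoint triples $\{s_1,s_3,t_1\}$ and $\{s_2,s_4,t_2\}$ have $2A=8$ and $2A=8+1/32$, respectively. Thus $\omega(\mathrm{OPT})>0$, and the 1/3 ratio fails.

For values of either sign, (3) gives the following replacement.

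**Corollary 1.** *For every real-valued $\omega$,*

$$
\omega(\mathrm{OPT})\le 3\,\omega(\mathrm{GREEDY})-2Lg_L .
$$

*Proof.* Subtract $g_L$ from both sides of (3) and sum over $j$. Every $g_k-g_L$ is nonnegative, so as in (4) we get $\omega(\mathrm{OPT})-Lg_L\le 3\big(\omega(\mathrm{GREEDY})-Lg_L\big)$. ∎

## V. Conclusion

We derived the 1/3-approximation for nonnegative values from one observation: fewer than $j$ elements cannot meet all of $j$ disjoint triples. The resulting inequality also applies to negative values and extends to larger teams. The tight instances in Theorem 3 use abstract value functions. We leave open whether planar geometry forces a better ratio for the measure in (1).

## Appendix

### Proof for Theorem 1

For every unit vector $x\in\mathbb R^2$,

$$
\|O(p,u)x\|^2=\|O(p)x\|^2+(u^Tx)^2 .
$$

The right side lies between $\sigma_{\min}^2(O(p))$ and $\sigma_{\max}^2(O(p))+u_{\max}^2$. The minimum and maximum of the left side over unit vectors are $\sigma_{\min}^2(O(p,u))$ and $\sigma_{\max}^2(O(p,u))$. The maximum is positive because $O(p)\neq0$. Dividing and taking square roots gives (1). ∎

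### Proof for Theorem 3

List the elements as $x_1,\dots,x_{N+L}$ in the order

$$
t_1,s_1,s_2,\ \ t_2,s_3,s_4,\ \ \dots,\ \ t_L,s_{2L-1},s_{2L},
$$

followed by any remaining sensors. For a triple $e$, let $m(e)$ be the least $i$ with $x_i\in e$. Since $e$ contains a target, $m(e)\le 3L$. Define $\omega(e)=g_{\lceil m(e)/3\rceil}$.

Suppose the first $k-1$ rounds have removed $x_1,\dots,x_{3k-3}$. Every available triple then has value at most $g_k$, and $\{x_{3k-2},x_{3k-1},x_{3k}\}$ is an available triple of value $g_k$. Algorithm 1 may pick it in round $k$. By induction, some run obtains the prescribed values.

Now start $L$ triples by placing $x_j$ in the $j$th one, for $j=1,\dots,L$. Complete them with distinct elements from $x_{L+1},\dots,x_{N+L}$. This is possible because there are $L$ targets and at least $2L$ sensors in all. The $j$th triple has least index $j$, and hence value $g_{\lceil j/3\rceil}$. This assignment attains the sum of the upper bounds in (3), so it is optimal, and it gives equality for every $j$. ∎
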